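# When Is the Synthesis of Covert Actuator Attackers Free? A Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Zhu and Su reduced covert actuator attacker synthesis for discrete-event systems to supervisor synthesis. Their reduction is exponential in general, and polynomial if no event unobservable to the supervisor is attackable. We work in their model, where the attacker observes a subset of the supervisor's observable events, and determine for every alphabet with control and attack constraints whether the exponential cost is necessary. We treat both of their damage goals, with and without eavesdropping of commands. An explicit condition, called criticality, separates two regimes. Without it, an attacker can be synthesized in singly exponential time, and attacker existence reduces to supervisor existence in polynomial time. With it, attacker existence is EXPSPACE-complete or 2-EXPTIME-complete, and attackers for $n$-state plants may need $2^{2^{\Omega(n)}}$ states, even for a fixed supervisor and damage automaton. A polynomial-time reduction to the corresponding supervisor problem is then impossible, except in one case where it exists if and only if EXPTIME = EXPSPACE.

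## 1 Introduction

An actuator attacker alters the commands that a supervisor sends to a plant. It is covert if the supervisor cannot detect it before damage has occurred. Deciding whether such an attacker can succeed is the same as verifying the resilience of the supervisor, so its cost matters to the system designer too.

Lin, Zhu and Su [1] formulate this problem with two goals. Damage must be reachable either from the initial state (*damage-reachable*) or from every reachable state (*damage-nonblocking*). They show that an attacker is a supervisor for a transformed plant of exponential size, which gives a doubly exponential algorithm. They make the reduction polynomial when $\Sigma_{uo}\cap\Sigma_{c,A}=\varnothing$, that is, when no event unobservable to the supervisor is attackable. They suggest, without proof, that the double exponential is unavoidable in general.

We prove this suggestion and find exactly when it applies. A *signature* is an alphabet with its control and attack constraints. As in [1], the attacker's observable events $\Sigma_{o,A}$ are among the supervisor's observable events $\Sigma_o$. We call the events of $\Sigma_p=\Sigma_o-\Sigma_{o,A}$ *private*. The results are as follows.

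| Attacker | Goal | Critical iff $\Sigma_{uo}\cap\Sigma_{c,A}\neq\varnothing$ and | Non-critical signatures | Each critical signature |
|---|---|---|---|---|
| non-eavesdropping | reachable | $\Sigma_p\ne\varnothing$, $\Sigma_{o,A}\ne\varnothing$ | in PSPACE | EXPSPACE-complete |
| non-eavesdropping | nonblocking | $\Sigma_p\ne\varnothing$, $\Sigma_{o,A}\ne\varnothing$ | in EXPTIME | EXPSPACE-complete if $\lvert\Sigma_{o,A}\rvert=1$, otherwise 2-EXPTIME-complete |
| eavesdropping | reachable | $\lvert\Sigma_p\rvert\ge2$, $\Sigma_p\not\subseteq\Sigma_{c,A}$ | in PSPACE | EXPSPACE-complete |
| eavesdropping | nonblocking | $\lvert\Sigma_p\rvert\ge2$ | in EXPTIME | 2-EXPTIME-complete |

Each row has critical signatures with three events, only one of which is attackable. Every critical signature can also force doubly exponential attacker size. These results relate to earlier work in three ways.

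1. Covert actuator attackers were synthesized under normality assumptions in [2], and without them in [1]. The reduction method was later extended to combined sensor and actuator attacks [3] and to unknown supervisors [4]. The authors of [4] also obtain a doubly exponential bound, for their own problem, and leave its tightness open. We know of no earlier matching lower bound for the problems of [1]. On the positive side, Theorem 1 extends the polynomial reducibility of [1, Theorem 3], for the existence problems, to all non-critical signatures.

2. Partial-observation supervisor synthesis is solvable in exponential time by Yin and Lafortune [5]. Lemma 2 is in substance their solvability test. We prove it in a form whose cost depends on the number of reachable state estimates. Lemma 4 uses Reif's hidden-check argument [6]. We claim no novelty for these two lemmas.

3. The closest lower bounds concern other problems. Chatterjee and Doyen [7] prove 2-EXPTIME- and EXPSPACE-completeness for three-player games whose first player is less informed than the second. Haase and Piórkowski [8] prove EXPSPACE-completeness of emptiness after universal projection of an automaton. Lemma 6 is a linear-size version of this phenomenon, using the counter technique of Meyer and Stockmeyer [9]. Our contribution to the lower bounds is to realize it over *every* critical signature. The construction must work both when the attacker can affect just one event and when it can disable every event.

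Section 2 collects tools for supervisor synthesis, and Section 3 recalls the attack model. Sections 4 and 5 treat non-critical and critical signatures. Section 6 concludes.

## 2 Preliminaries

Automata are finite, deterministic and possibly partial unless stated otherwise, and $\|$ is the synchronous product. Reductions are many-one. We use Savitch's theorem, the time and space hierarchy theorems, and the identity $\mathrm{ASPACE}(s)=\mathrm{DTIME}(2^{O(s)})$ for $s(n)\ge\log n$ [10].

### 2.1 Supervisor Synthesis

Let $P$ be a plant with alphabet $\Xi$, state set $Z$, initial state $z_0$, and sets of marked and bad states. Let $\Xi_c$ and $\Xi_o$ be its controllable and observable events. A *supervisor* over $(\Xi_c,\Xi_o)$ is an automaton, with all states marked, in which every event outside $\Xi_c$ is defined everywhere and every transition outside $\Xi_o$ is a self-loop. It is *safe* if its product with $P$ reaches no bad state.

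Problem **SUP-R** asks whether some safe supervisor reaches a marked state. Problem **SUP-N** asks whether some safe supervisor is nonblocking, meaning that every reachable state of the product can reach a marked state.

A *decision* is a set $\gamma$ with $\Xi-\Xi_c\subseteq\gamma\subseteq\Xi$. For $K\subseteq Z$, let $\mathrm{UR}(K,\gamma)$ be the set of states reachable from $K$ by strings in $(\gamma-\Xi_o)^*$. For $o\in\Xi_o$, let $\mathrm{nx}(K,\gamma,o)$ be the set of $o$-successors of $\mathrm{UR}(K,\gamma)$ if $o\in\gamma$, and $\varnothing$ otherwise. A *belief* is a set obtained from $\{z_0\}$ by iterating $\mathrm{nx}$. It lists the possible states immediately after an observation. A state is *lost* if some string in $(\Xi-\Xi_c)^*$ leads from it to a bad state.

**Lemma 1.** *SUP-R has a solution iff there is a sequence $K_0,\gamma_0,o_1,K_1,\dots,K_p,\gamma_p$, with $K_0=\{z_0\}$ and $K_{i+1}=\mathrm{nx}(K_i,\gamma_i,o_{i+1})$, such that*

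- *no set $\mathrm{UR}(K_i,\gamma_i)$ or $\mathrm{nx}(K_i,\gamma_i,o)$, $o\in\Xi_o$, contains a lost state;*
- *$\mathrm{UR}(K_p,\gamma_p)$ contains a marked state.*

*Such a sequence yields a solution with $p+2$ states. If a solution generates a marked string $s_0o_1s_1\cdots o_ps_p$ with the $s_i$ unobservable, one may take $\gamma_i$ to consist of $\Xi-\Xi_c$ and the events of $s_io_{i+1}$ (of $s_p$ when $i=p$). In particular, SUP-R is in PSPACE.*

*Proof.* The decisions read from the marked string are contained in the corresponding decisions of the solution. Hence all states in the listed sets are reachable under a safe supervisor, and none is lost. The marked string itself gives the second condition.

Conversely, play $\gamma_i$ after observing $o_1\cdots o_i$. After any other observation, disable $\Xi_c$ forever. This is safe and reaches a marked state. Finally, the sequence can be guessed step by step in polynomial space. ∎

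A decision $\gamma$ is *admissible* at $K$ if $\mathrm{UR}(K,\gamma)$ has no bad state and each of its states can reach, by a string in $(\gamma-\Xi_o)^*$, a state that is marked or has a transition in $\gamma\cap\Xi_o$. For a family $\mathcal K$ of nonempty beliefs, $\gamma$ is *$\mathcal K$-admissible* at $K$ if, in addition, every nonempty $\mathrm{nx}(K,\gamma,o)$ lies in $\mathcal K$.

A *route* of length $p$ from $(z,K)$, where $z\in K$, is a sequence
$$(z^0,K_0),\gamma_0,o_1,(z^1,K_1),\dots,(z^p,K_p),\gamma_p$$
starting at $(z,K)$ with the following properties. Each $\gamma_i$ is $\mathcal K$-admissible at $K_i$. For $i<p$ we have $K_{i+1}=\mathrm{nx}(K_i,\gamma_i,o_{i+1})$ and $z^{i+1}\in\mathrm{nx}(\{z^i\},\gamma_i,o_{i+1})$. The set $\mathrm{UR}(\{z^p\},\gamma_p)$ contains a marked state. The family $\mathcal K$ is *closed* if there is a route from $(z,K)$ whenever $z\in K\in\mathcal K$.

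**Lemma 2.** *SUP-N has a solution iff $\{z_0\}$ belongs to a closed family. If there are $\beta$ beliefs, each with at most $\kappa$ elements, then existence can be decided, and a solution computed, in time polynomial in $\beta$, $2^\kappa$, $|Z|$ and $2^{|\Xi|}$. In particular, SUP-N is in EXPTIME.*

*Proof.* Given a solution, let $\mathcal K$ consist of the nonempty beliefs occurring under it. Safety and nonblockingness make its decisions $\mathcal K$-admissible, and its paths to marked states provide routes.

Conversely, let $\mathcal K\ni\{z_0\}$ be closed, and fix a shortest route from every pair. We use a breakpoint construction in the style of [11]. The supervisor stores a belief $K$, a *served* state $z\in K$ and a set $J\subseteq K$ of *waiting* states, initially $(\{z_0\},z_0,\varnothing)$. It plays the first decision $\gamma_0$ of the route from $(z,K)$.

On observing $o$, it computes $K'=\mathrm{nx}(K,\gamma_0,o)$. It replaces each $z'\in J$ by a fixed element of $\mathrm{nx}(\{z'\},\gamma_0,o)$, dropping $z'$ if that set is empty. Call the result $J'$.

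- If the route continues with $o,(z^1,K')$, the new memory is $(K',z^1,J')$.
- Otherwise, if $J'=\varnothing$, the supervisor first *refills* by setting $J'=K'$. It then removes one element from $J'$ and serves it.

Enabled observations with $K'=\varnothing$ cannot occur and are made self-loops. This supervisor is safe by admissibility. At each observation without a refill, the pair consisting of $|J|$ and the route length decreases lexicographically.

Consider any run. By admissibility, it can be extended until it reaches a marked state or causes a refill. Just after a refill, the true state is served or waiting. While it is waiting, admissibility lets the plant either reach a marked state or move to the fixed successor for some observation. Such a move causes no refill, so the true state is eventually served. The plant can then follow the served state to a marked state. Hence the supervisor is nonblocking. It has at most $\beta\kappa2^\kappa$ states.

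Routes persist when $\mathcal K$ grows. The largest closed family is therefore found by starting from all nonempty beliefs and repeatedly deleting any belief that contains a state with no route. Each test is a graph search within the stated bound. ∎

**Lemma 3.** *SUP-N restricted to $|\Xi_o|=1$ is in PSPACE.*

*Proof.* A supervisor now amounts to an ultimately periodic sequence of decisions. Write $K\Rightarrow K'$ if some nonempty finite sequence of decisions, each admissible at the current belief, leads from $K$ to $K'$ and lets each state of $K$ reach a marked state on the way. We allow the empty belief, so $\varnothing\Rightarrow\varnothing$.

The decision sequence of a solution can be cut into infinitely many such pieces. Thus a $\Rightarrow$-cycle is reachable from $\{z_0\}$. Conversely, play the decisions along a path to a cycle and then repeat the cycle. This is safe. By admissibility, any run extends to a marked state or to the start of the next piece, from which it can reach a marked state.

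The relation $\Rightarrow$ is tested by guessing decisions one at a time. For each $z\in K$ we store its current set of descendants and whether a marked state has been met. This test and the search for a reachable cycle use polynomial space. ∎

### 2.2 Computations as Words

Fix a one-tape alternating Turing machine $T$ that halts on all branches. We assume that its initial state $\iota$ is nonhalting and that every nonhalting configuration has two successors, possibly equal. Let $\omega$ be an input, and let $\ell\ge|\omega|+2$ be such that $T$ stays within $\ell-1$ cells.

Write a configuration as a separator $\triangleright$ followed by $\ell-1$ cell symbols, with the state attached to the scanned cell. Let $C$ be the resulting alphabet, with blank $\sqcup$. Put $E=C\times\{0,1\}$ and $F=\{0,1\}$. If $T$ is deterministic, put $F=\{0\}$ instead.

Consider words $u=u_0u_1\cdots$ over $E\times F$, with $u_i=((c_i,b_i),f_i)$. At the scanned cell, $b_i$ selects the successor of an existential configuration, and $f_i$ selects that of a universal one. Each symbol of the next configuration is then a fixed function $\varphi$ of three adjacent letters. Call $u$ *good* if:

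- **(G1)** its last letter is the only one carrying a halting state, and that state is accepting;
- **(G2)** $|u|>\ell$ and $c_0\cdots c_\ell\in{\triangleright}\,(\iota,\sqcup)\,\omega\,{\sqcup}^*\,{\triangleright}$;
- **(G3)** $c_{i+\ell}=\varphi(u_{i-1},u_i,u_{i+1})$ whenever $i\ge1$ and $i+\ell<|u|$.

Good words are the transcripts of accepting branches, so there are finitely many. A *winning set* is a set $\mathcal U$ of prefixes of good words such that $\epsilon\in\mathcal U$ and every non-good $u\in\mathcal U$ has a letter $e(u)\in E$ with $u\,(e(u),f)\in\mathcal U$ for all $f\in F$.

The machine accepts $\omega$ iff a winning set exists. Indeed, the symbols $c_i$ are forced, and the only effective choices are the bits at scanned cells. A winning set thus describes existential choices that lead to acceptance against all universal choices, and conversely. A deterministic $T$ accepts iff a good word exists. Every good word is then at least as long as the computation.

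**Lemma 4.** *SUP-R is PSPACE-hard and SUP-N is EXPTIME-hard.*

*Proof.* Let $\ell$ be polynomial in $|\omega|$. The good words form the intersection of the languages of complete automata $\mathcal D_0,\dots,\mathcal D_\ell$ of polynomial size. Here $\mathcal D_0$ checks (G1) and (G2), and $\mathcal D_j$, $j\ge1$, checks (G3) for $i\equiv j\pmod\ell$.

The plant first chooses $j$ by an uncontrollable, unobservable event. It then runs $\mathcal D_j$, alternating controllable events $e\in E$ with uncontrollable events $f\in F$. In place of an event $e$, it may execute a controllable event $\mathsf{stop}$. This leads to the only marked state if $\mathcal D_j$ accepts, and to a bad state otherwise. All events after the first are observable.

A safe supervisor enables $\mathsf{stop}$ only after good words. Hence SUP-R has a solution iff a good word exists. The words permitted by a safe nonblocking supervisor form a winning set. Conversely, a winning set gives such a supervisor: enable $e(u)$ after a non-good $u$, and $\mathsf{stop}$ after a good one. Take $T$ deterministic for SUP-R and alternating for SUP-N. ∎

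## 3 System Setup

### 3.1 Basic Ideas

The supervisor keeps an estimate of the state of the unattacked system and raises an alarm when that estimate becomes empty. The attacker must in turn estimate this estimate, which is the source of the two exponentials.

One exponential disappears if the supervisor's estimate is irrelevant, or if the attacker knows it whenever it makes a decision. The non-critical signatures guarantee that one of these situations can be arranged. Over a critical signature, the attacker may instead have to be sure that *every* private observation it cannot exclude has *some* innocent explanation.

### 3.2 Formal Setup

The model is that of [1].

**Signature:** This is a tuple $(\Sigma,\Sigma_c,\Sigma_o,\Sigma_{c,A},\Sigma_{o,A})$ with $\Sigma_{c,A}\subseteq\Sigma_c\subseteq\Sigma$ and $\Sigma_{o,A}\subseteq\Sigma_o\subseteq\Sigma$. We write $\Sigma_{uo}=\Sigma-\Sigma_o$ and $\Sigma_p=\Sigma_o-\Sigma_{o,A}$.

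**Plant, Supervisor and Damage Automaton:** An instance consists of three automata over $\Sigma$. They are a plant $G$ with state set $Q$, a supervisor $S$ over $(\Sigma_c,\Sigma_o)$ with state set $X$, and a complete automaton $H$ with state set $W$. The strings marked by $H$ are *damaging*.

**Monitor:** The monitor $M$ is the subset-construction observer of $S\|G$ for $\Sigma_o$. Events of $\Sigma_{uo}$ are self-loops at its nonempty states. It enters $\varnothing$ when the observation ceases to be that of a string of $L(S\|G)$, and it has no transitions there.

**Attacked Supervisor:** The automaton $S^A$ adds to $S$ every missing transition on $\Sigma_{c,A}$. An added transition is a self-loop if its event is in $\Sigma_{uo}$. Otherwise it leads to a new state $x_{halt}$ without transitions.

**Eavesdropping:** Let $\Gamma(x)$ be the set of events that $S$ enables at $x$, and let $\Gamma=\{\Gamma(x):x\in X\}$ be the alphabet of commands. The automaton $BT(S)^A$ adds to $S^A$ a *control state* $x_{com}$ for each $x\in X$. Its only transition has label $\Gamma(x)$ and leads to $x$. Every $\Sigma_o$-transition into $x$ is redirected to $x_{com}$. The initial state is the control state of the initial state of $S$.

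**Transformed Plant:** Put $P=G\|S^A\|M\|H$, with $BT(S)^A$ in place of $S^A$ under eavesdropping. A state is marked if its $H$-component is marked. It is bad if it is unmarked and has monitor component $\varnothing$ or supervisor component $x_{halt}$.

**Definition 1.** A *non-eavesdropping attacker* is a supervisor for $P$ over $(\Sigma_{c,A},\Sigma_{o,A})$. An *eavesdropping attacker* is one over $(\Sigma_{c,A},\Sigma_{o,A}\cup\Gamma)$. An attacker is *covert* if it is safe. It is *successful* for the damage-reachable goal if it solves SUP-R for $P$, and for the damage-nonblocking goal if it solves SUP-N.

This gives four existence problems. Each *corresponds* to SUP-R or SUP-N according to its goal.

**Definition 2.** A signature is *critical* for one of these problems if $\Sigma_{uo}\cap\Sigma_{c,A}\ne\varnothing$ and the relevant condition holds:

- without eavesdropping, for either goal: $\Sigma_p\ne\varnothing$ and $\Sigma_{o,A}\ne\varnothing$;
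- with eavesdropping, for the damage-nonblocking goal: $|\Sigma_p|\ge2$;
- with eavesdropping, for the damage-reachable goal: $|\Sigma_p|\ge2$ and $\Sigma_p\not\subseteq\Sigma_{c,A}$.

## 4 Synthesis over Non-critical Signatures

Call a set of states of $P$ *thin* if its elements share their supervisor component and their monitor component. A thin set has at most $|Q||W|$ elements and a description of polynomial length.

**Lemma 5.** *Let $K$ be thin and $\gamma$ a decision. Suppose that $\gamma$ contains no private event, or that the attacker eavesdrops and $\gamma$ contains at most one. Then every set $\mathrm{nx}(K,\gamma,o)$ is thin.*

*Proof.* Consider a string $so$ leading from $K$ to this set, where $s\in\gamma^*$ is unobservable to the attacker. Events of $\Sigma_{uo}$ change neither of the two components. It suffices to show that erasing them from $so$ always gives the same string.

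If $\gamma$ has no private event, that string is $o$. Otherwise the attacker eavesdrops, and $\gamma$ has a unique private event $h$. In $P$, an occurrence of $h$ can be followed only by a command. Thus the string is $o$ if $o\in\Sigma_{o,A}$, or if the common supervisor component of $K$ is a control state. In the remaining case, $o$ is a command and $s$ must lead to a control state. The string is then $ho$. ∎

**Theorem 1.** *Restrict any of the four problems to its non-critical signatures, with the signature part of the input. Existence of a successful attacker is in PSPACE for the damage-reachable goal and in EXPTIME for the damage-nonblocking goal. It reduces in polynomial time to the corresponding supervisor existence problem. A successful attacker, if there is one, can be computed in singly exponential time.*

*Proof.* First suppose $\Sigma_{uo}\cap\Sigma_{c,A}=\varnothing$, which is the case of [1, Theorem 3]. Until $x_{halt}$ is entered, the plant string lies in $L(S\|G)$, so the monitor is nonempty. The monitor can therefore be removed. Lemmas 1 and 2 then apply to a plant of polynomial size.

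In each remaining case, only thin beliefs are needed.

1. Without eavesdropping and with $\Sigma_{o,A}=\varnothing$, the only belief is the initial singleton.
2. Without eavesdropping and with $\Sigma_p=\varnothing$, or with eavesdropping and $|\Sigma_p|\le1$, every belief is thin by Lemma 5.
3. With eavesdropping, the damage-reachable goal and $\Sigma_p\subseteq\Sigma_{c,A}$, take the decisions that Lemma 1 reads from a marked string. A private event can be followed only by a command, which is observed. Each segment of the string therefore contains at most one private event. Since all private events are attackable, each decision contains at most one. We may restrict the search to such decisions, and Lemma 5 applies.

States of $P$ have descriptions of polynomial length, and its transitions are computable in polynomial time. Being lost, and membership in $\mathrm{UR}(K,\gamma)$ or $\mathrm{nx}(K,\gamma,o)$ for thin $K$, are thus reachability questions decidable in polynomial space.

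The sequence of Lemma 1 can now be guessed in polynomial space. It can also be found in exponential time, since there are only exponentially many thin sets. For the damage-nonblocking goal, Lemma 2 applies with $\kappa\le|Q||W|$ and with $\beta$ and $|Z|$ singly exponential. The reductions follow from these bounds and Lemma 4. ∎

**Remark 1.** In cases 1–3, the polynomial reduction is between existence problems and is obtained through completeness. It does not identify attackers with supervisors, as the reduction of [1] does. The attacker itself is supplied by Lemma 1 or Lemma 2.

## 5 Synthesis over Critical Signatures

We first express goodness of exponentially wide transcripts by a small nondeterministic automaton. We then turn its accepting runs into innocent explanations of an attack. The machine $T$ is fixed, and constants may depend on it.

### 5.1 Checking Transcripts with a Private Word

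Let $V=\{0,1,\#,\dashv,\flat\}$. For words of equal length, $u\otimes v$ denotes their letterwise pairing.

**Lemma 6.** *Let $\ell=(n+1)2^n$ with $n\ge1$. In time polynomial in $n+|\omega|$, one can construct a nondeterministic automaton $N$ over $E\times F\times V$, with $O(n+|\omega|)$ states and transitions, such that*
$$u\text{ is good}\iff N\text{ accepts }u\otimes v\text{ for every }v\in V^{|u|}.$$
*Moreover, $N$ has one initial state and is complete: every state has a successor on every letter.*

*Proof.* Let $\langle j\rangle$ be the $n$-bit representation of $j$, least significant bit first. Put
$$\rho=\#\langle0\rangle\#\langle1\rangle\cdots\#\langle2^n-1\rangle\dashv .$$
The first and last letters of $\rho$ are $\ell$ positions apart. Let $L_\rho$ be the set of prefixes of words in $\flat^*\rho\,\flat^*$. With $\Theta=\{0,1\}^n-\{1^n\}$, a word $v$ is in $L_\rho$ iff both of the following hold:

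- $v$ is a prefix of a word in $\flat^*\#0^n(\#\Theta)^*\#1^n{\dashv}\,\flat^*$;
- whenever positions $i$ and $i+n+1$ carry bits, these bits differ exactly when all earlier bits in the block of position $i$ are $1$.

The first condition has a deterministic automaton of size $O(n)$. A violation of the second is found by guessing $i$, storing the expected bit and counting $n+1$ positions. So the complement of $L_\rho$ has a nondeterministic automaton of size $O(n)$.

For $v\in L_\rho$, a deterministic automaton of size $O(|\omega|+1)$ can perform these three tests on $u\otimes v$:

1. (G1) holds.
2. If $v$ starts with $\#$, then $v$ contains $\dashv$, and the symbols $c_i$ up to and including that position have the form prescribed in (G2).
3. If the first $\#$ is at position $i\ge1$ and $\dashv$ is at position $j$, then $c_j=\varphi(u_{i-1},u_i,u_{i+1})$.

The tests hold for all $v\in L_\rho$ of length $|u|$ iff (G1)–(G3) hold. Let $N$ be the union of the two automata, with a common initial state and a rejecting sink. ∎

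Write $R$ for the state set of $N$ and $r_0$ for its initial state. Identify $E$ with $\{1,\dots,m\}$.

### 5.2 The Attack Instances

**Gated Graphs:** Time is divided into *slots*. Their *phases* run cyclically through $0,1,\dots,m+2$, and one cycle is a *round*. We define two graphs, in which a path starts at the initial node and takes one edge per slot. Every node has exactly one outgoing *free* edge and may have outgoing *gated* edges. An edge has a label $(\lambda,\mu)$, with private part $\lambda\in V\cup\{\circ,!,\mathsf{go}\}$ and public part $\mu\in F\cup\{\circ\}$.

Both graphs have two special nodes, whose only outgoing edges are the free edges
$$d\xrightarrow{(!,\circ)}d',\qquad d'\xrightarrow{(\circ,\circ)}d'.$$
A *strike* is a gated edge to $d$ with label $(\circ,\circ)$. An *alibi* is a gated edge to $d'$ with label $(!,\circ)$.

All other nodes are *ordinary*, and are pairs of a mode and a phase. Their free edges have label $(\circ,\circ)$, advance the phase, and keep the mode unless stated otherwise.

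The graph $B_1$ has mode set $R$ and initial node $(r_0,0)$. Its gated edges are:

- a *move* $(r,e)\xrightarrow{(\lambda,f)}(r',e+1)$ for each transition $r\xrightarrow{(e,f,\lambda)}r'$ of $N$;
- a strike at each $(r,m+1)$;
- an alibi at each $(r,m+2)$ with $r$ accepting.

The graph $B_2$ is defined for deterministic $T$. Its modes are $r$ and $\bar r$ for $r\in R$, and an idle mode $\bot$. Its initial node is $(\bot,0)$. The free edges that change the mode are $(\bar r,0)\to(r,1)$ and $(r,m)\to(\bot,m+1)$. Its gated edges are:

- a *restart* $(\bot,0)\xrightarrow{(\mathsf{go},\circ)}(r_0,1)$;
- a move $(r,e)\xrightarrow{(\lambda,\circ)}(\overline{r'},e+1)$ for each transition $r\xrightarrow{(e,0,\lambda)}r'$ of $N$;
- a strike at each $(\bar r,m+1)$;
- an alibi at each $(\bar r,m+2)$ with $r$ accepting.

After a restart, a path of $B_2$ makes exactly one move per round until it misses one and becomes idle, or leaves the ordinary nodes. All public labels of $B_2$ are $\circ$.

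A path is *ordinary* if all its nodes are ordinary. It is *armed* if, in addition, its last node has a strike. An armed path has a unique *attack continuation*: the strike, the edge from $d$ to $d'$, and then the loop. For an ordinary path $\pi$, let $\mathrm{rd}(\pi)$ be the word over $E\times F\times V$ read by its moves. In $B_2$ we count only the moves since the last restart.

**Events:** Fix a critical signature and an event $a\in\Sigma_{uo}\cap\Sigma_{c,A}$.

- Without eavesdropping, choose $h\in\Sigma_p$ and $t_0\in\Sigma_{o,A}$. For $B_1$ we require a second event $t_1\in\Sigma_{o,A}$. For bits $b,b'$, define the *group* $g(b,b')=h^{1+b}t_{b'}$.
- With eavesdropping, choose distinct $h_0,h_1\in\Sigma_p$. For $B_2$ we require $h_1\notin\Sigma_{c,A}$. Define $g(b,b')=h_0h_{b'}h_b$.

Nothing else is assumed about whether these events are controllable or attackable. Other events will not occur in the plant.

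Encode private labels and public labels injectively by bit strings of a common length $k$. The private label $\flat$ and the public label $\circ$ receive the code $0^k$. Writing $\lambda_i$ and $\mu_i$ for the bits, put
$$\mathrm{cw}(\lambda,\mu)=g(\lambda_1,\mu_1)\cdots g(\lambda_k,\mu_k).$$
These codewords form a prefix code, and all begin with the same event. Those of $B_2$ do not use $t_1$.

**Plant:** Each node is a state of $G$. Number its edges $0,1,\dots,j_{\max}$, with the free edge first. Attach to the node a chain of $j_{\max}$ transitions on $a$. From the state reached by $a^j$, add a fresh path that spells the codeword of edge $j$ and ends at that edge's target. Edge $j$ is thus realized by the string $a^j\,\mathrm{cw}(\lambda,\mu)$. The plant is deterministic and has $O(n+|\omega|)$ states.

**Supervisor:** The supervisor $S$ parses the groups, so it knows the phase and its position in the slot. It enables every event, with two exceptions:

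- it disables $a$ at the beginning of each slot of phase $m+1$;
- with eavesdropping, it also disables $a$ just after the second event of each group $g(b,1)$.

The first rule removes exactly the strikes. The second does not restrict the plant, since $a$ occurs only at the beginning of slots. Its effect is to reveal the public bits through the commands. Enabled events that play no role in the parsing are self-loops.

**Damage Automaton:** The automaton $H$ parses slots in the same way. It marks a string, permanently, once $a$ has occurred in a slot of phase $m+1$ and that slot and the next two are complete. For $B_2$ with eavesdropping, $H$ also requires that every move had private label $\flat$. It recognizes moves as the slots of phases $1,\dots,m$ that contain $a$.

Neither $S$ nor $H$ depends on $\omega$ or $n$, and $L(S\|G)$ contains no damaging string. Since $S$ disables only $a$, the state $x_{halt}$ is never reached.

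**The Attacker's View:** Given the phase, the attacker's observation of a slot determines the public label and is determined by it. Its state at the beginning of a slot, after any pending command, therefore depends only on the preceding public labels. Conversely, an attacker can recognize slot boundaries and public labels with constant memory.

We say that an attacker *opens the gate* in a slot if it enables $a$ at the beginning. It *allows* a path if it enables every event along the string of that path, with commands inserted under eavesdropping.

**Lemma 7.** *The following hold for both graphs.*

*(a) The monitor stays nonempty along strike-free paths. Along the attack continuation of an armed path $\pi$, it stays nonempty if $N$ accepts $\mathrm{rd}(\pi)$, and otherwise becomes empty before damage.*

*(b) Suppose a covert attacker allows an armed path $\pi$ followed by the first two edges of its attack continuation. Then $N$ accepts $\mathrm{rd}(\pi')$ for every allowed armed path $\pi'$ with the same public labels as $\pi$.*

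*(c) If a damage-nonblocking attacker allows an ordinary path and then opens the gate, it allows every extension of that path by one edge.*

*Proof.* (a) The language $L(S\|G)$ consists of the prefixes of strings of strike-free paths. As the codewords form a prefix code, the monitor is nonempty at the end of a slot iff the labels so far belong to a strike-free path.

The attack continuation has labels $(\circ,\circ),(!,\circ),(\circ,\circ),\dots$. A strike-free path can produce $(!,\circ)$ only by an alibi, after which it produces $(\circ,\circ)$ forever. Labels and phases determine the kind of every edge in an ordinary path. So the strike-free paths with the labels of $\pi$ all read $\mathrm{rd}(\pi)$, and they realize all runs of $N$ on that word. An alibi is thus available iff $N$ accepts $\mathrm{rd}(\pi)$. If it is not, the monitor is empty by the end of the second slot of the continuation, whereas damage needs three.

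(b) The attacker is in the same state after $\pi$ and $\pi'$, and the two attack continuations have the same string. So it also allows $\pi'$ followed by two edges of its continuation. Covertness and (a) give the claim.

(c) Since $a$ is enabled and unobserved, every power of $a$ is enabled and leaves the attacker's state unchanged. The common first event of the codewords must also be enabled, or damage would be unreachable. After $a^j$ and that event, the plant has only one way to complete the slot. No damage occurs before its completion, so the attacker must permit it. ∎

**Lemma 8.** *For the instance built from $B_1$, a covert damage-nonblocking attacker exists iff a winning set exists. Every damaging string of $G$ permitted by such an attacker is at least as long as some good word.*

*Proof.* For an ordinary path $\pi$, let $u(\pi)$ be the $E\times F$ part of $\mathrm{rd}(\pi)$. It is determined by the public labels, since the phase of a move gives its $E$-letter.

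Given a winning set $\mathcal U$, let the attacker track the phase and the current word $u\in\mathcal U$. This takes finite memory. It never disables an event other than $a$. If $u$ is not good, it opens the gate only in phase $e(u)$. If $u$ is good, it opens the gate only in phase $m+1$. No alibi is ever taken, and Lemmas 6 and 7(a) give covertness.

Any run that has not begun a strike can complete its slot and follow free edges to the open phase. It can then move, because $N$ is complete, or strike if $u$ is good. As $\mathcal U$ is finite, it can eventually strike. Every run that has begun a strike can continue to damage. The attacker is therefore damage-nonblocking.

Conversely, let $A$ be covert and damage-nonblocking. We claim that for every allowed ordinary $\pi$ and every $v\in V^{|u(\pi)|}$, some allowed ordinary path with the same public labels reads $u(\pi)\otimes v$.

We use induction on the length of $\pi$. If its last edge is free, append the free edge to the path given by induction. This is allowed, since both the string of the edge and the attacker's state are the same. If the last edge is a move, the gate is open. Completeness of $N$ supplies a move with the same public label and the required private label, and Lemma 7(c) shows that it is allowed. This proves the claim.

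A permitted damaging string begins with an armed path $\pi^+$ and three edges of its attack continuation. By the claim and Lemmas 7(b) and 6, the word $u(\pi^+)$ is good. This gives the length assertion.

Now let $\mathcal U=\{u(\pi):\pi\text{ is allowed and ordinary}\}$. By nonblockingness, every such $\pi$ extends to some $\pi^+$ as above. So $u(\pi)$ is a prefix of a good word. If $u(\pi)$ is not good, then $\pi^+$ contains a further move. Let $e$ be the phase of the first one. Completeness and Lemma 7(c) give $u(\pi)(e,f)\in\mathcal U$ for every $f\in F$. Hence $\mathcal U$ is winning. ∎

**Lemma 9.** *For the instance built from $B_2$, a covert damage-reachable attacker exists iff a good word exists. Without eavesdropping, it can then be chosen damage-nonblocking. Every damaging string of $G$ permitted by a covert attacker is at least as long as some good word.*

*Proof.* Let $u$ be good, with $E$-letters $e_1,\dots,e_p$. We define an attacker with a period of $p+1$ rounds, which never disables an event other than $a$. In each period, it opens the gate exactly

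- in phase $0$ of round $1$;
- in phase $e_j$ of round $j$, for $1\le j\le p$;
- in phase $m+1$ of round $p$.

No alibi is ever taken. No move is possible in round $p+1$, so every allowed ordinary path is idle at the beginning of each period. A path that strikes must therefore have restarted in round $1$ and moved in each of rounds $1,\dots,p$. It reads a word $u\otimes v$, so the attacker is covert by Lemmas 6 and 7(a).

Damage is reached by restarting, making all moves with label $\flat$, and striking. Without eavesdropping, every strike leads to damage. Any run that has not begun a strike can wait for the next period and proceed as above. The attacker is then damage-nonblocking.

Conversely, suppose a covert attacker permits a damaging string. Let $\pi$ be the armed path before the strike, and write $\mathrm{rd}(\pi)=u\otimes v$. For any $v'\in V^{|u|}$, choose a run of $N$ on $u\otimes v'$. Replace the moves after the last restart by the moves of this run, obtaining an armed path $\pi'$.

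Only the strings of these move slots change, from $a^j\mathrm{cw}(v_i,\circ)$ to $a^{j'}\mathrm{cw}(v'_i,\circ)$ with $j,j'\ge1$. The attacker permits each change and reaches the same state afterwards:

- It enables $a$ and does not observe it, so the exponent is irrelevant.
- Without eavesdropping, it does not observe $h$. It therefore permits $ht_0$ iff it permits $hht_0$.
- With eavesdropping, damage requires $v_i=\flat$. The change only replaces the last $h_0$ of some groups by $h_1$. Neither event is observed, $h_1$ cannot be disabled, and the commands stay the same.

So $\pi'$ is allowed, and $N$ accepts $u\otimes v'$ by Lemma 7(b). Since $v'$ was arbitrary, $u$ is good. It is no longer than the damaging string. ∎

### 5.3 Complexity and Attacker Size

**Theorem 2.** *Fix one of the four problems and any signature critical for it. Existence of a successful attacker is*

1. *EXPSPACE-complete for the damage-reachable goal;*
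2. *EXPSPACE-complete for the damage-nonblocking goal without eavesdropping, if $|\Sigma_{o,A}|=1$;*
3. *2-EXPTIME-complete for the damage-nonblocking goal in all other cases.*

*Hardness holds for a fixed $S$ and $H$, on plants for which $S\|G$ generates no damaging string. The upper bounds also hold when the signature is part of the input.*

*Proof.* The transformed plant has exponential size, and its alphabet has polynomial size. Lemmas 1, 3 and 2 give the three upper bounds, respectively.

For items 1 and 2, fix a deterministic exponential-space machine $T$ for an EXPSPACE-complete language. Given $\omega$, choose $n$ polynomial in $|\omega|$ so that $\ell=(n+1)2^n$ is large enough for Section 2.2. Criticality supplies the events required for $B_2$. Lemma 9 then gives a polynomial-time reduction. For item 2, note that a damage-nonblocking attacker is also damage-reachable.

For item 3, fix an alternating exponential-space machine for a 2-EXPTIME-complete language, with a clock that makes every branch halt. The signature supplies the events required for $B_1$, and Lemma 8 gives the reduction. In all cases only $G$ depends on $\omega$. ∎

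**Theorem 3.** *For each of the four problems and each signature critical for it, there are $S$, $H$ and plants $G_n$ with $O(n)$ states such that successful attackers exist, but each has $\Omega(2^{2^n}/n)$ states. Conversely, for any fixed signature, $S$ and $H$, an $n$-state plant that admits a successful attacker admits one with $2^{2^{O(n)}}$ states.*

*Proof.* Let $T$ be a deterministic machine that, on an input of length $n$, counts to $2^{2^n}$ in space $O(2^n)$ and accepts. Apply Lemma 6 with parameter $n+O(1)$. Good words exist, and each has length at least $2^{2^n}$.

Use $B_1$ for the eavesdropping damage-nonblocking problem and $B_2$ for the other three. The plant $G_n$ has $O(n)$ states, and Lemma 8 or Lemma 9 gives a successful attacker.

Let $A$ be any successful attacker, with state set $Y$. The product of $A$, $G_n$, $H$ and the attacked supervisor, *without the monitor*, has $O(n|Y|)$ states and reaches a marked state. So $A$ permits a damaging string of $G_n$ of length $O(n|Y|)$. By the same lemmas, this length is at least $2^{2^n}$.

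For the upper bound, $P$ has $2^{O(n)}$ states and hence $2^{2^{O(n)}}$ beliefs. Apply Lemma 2, or take a sequence in Lemma 1 that repeats no belief. ∎

**Corollary 1.** *Fix one of the four problems and a signature, not as in item 2 of Theorem 2. Attacker existence reduces in polynomial time to the corresponding supervisor existence problem iff the signature is non-critical. If it is critical, then for some fixed $S$ and $H$ there is not even a reduction running in time $2^{o(|Q|)}$.*

*In the case of item 2, a polynomial-time reduction to SUP-N exists iff EXPTIME = EXPSPACE.*

*Proof.* Theorem 1 covers non-critical signatures.

In the case of item 3, choose a language in $\mathrm{DTIME}(2^{2^n})$ but not in $\mathrm{DTIME}(2^{2^{n/2}})$. It has an alternating machine using space $O(2^n)$. Our construction therefore maps inputs of length $n$ to plants with $O(n)$ states. A reduction in time $2^{o(|Q|)}$, followed by Lemma 2, would decide the language in time $2^{2^{o(n)}}$, a contradiction.

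In the case of item 1, use a language in $\mathrm{DSPACE}(2^n)$ but not in $\mathrm{DSPACE}(2^{n/2})$. The reduction and Lemma 1 would decide it in space $2^{o(n)}$.

In the case of item 2, attacker existence is EXPSPACE-complete, while SUP-N is EXPTIME-complete by Lemmas 2 and 4. ∎

## 6 Discussions and Conclusions

The signature determines whether covertness adds an exponential to the worst-case cost of supervisor synthesis. Over non-critical signatures, attackers can be synthesized in singly exponential time. Over every critical signature, even the smallest successful attacker may be doubly exponential, so no method that outputs an automaton can avoid the two exponentials of [1]. The complexity classes involved are closed under complement. Theorems 1 and 2 therefore give the same complexity bounds for verifying that a given supervisor is resilient. Two directions remain open.

**Non-critical Signatures:** Theorem 1 gives uniform upper bounds, and individual signatures may be easier. It would also be useful to replace the generic reductions of Remark 1 by small explicit plants suited to existing synthesis tools.

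**Other Attack Models:** We have assumed $\Sigma_{o,A}\subseteq\Sigma_o$, a known supervisor, and attacks on actuators only. The classification does not cover incomparable observations, the sensor attacks of [3], or the unknown supervisors of [4].
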